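# Constant-Factor Topology Design for Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ data silos train a model synchronously, the time per round equals the largest mean delay of a circuit in their communication topology. Marfoq, Xu, Neglia, and Vidal asked for a strongly connected topology that minimizes this quantity, and gave a $3N$-approximation for metric delays. We reduce the factor to $3$ when access link delays are negligible, and to $O(\log\log N)$ for arbitrary uplink and downlink capacities. Unless P = NP, there is no polynomial-time approximation scheme, and no constant factor is achievable without the triangle inequality. For undirected topologies we improve their factor $6$ to $3$ and remove its assumptions on delays and capacities.

## 1 Introduction

In cross-silo federated learning, a group of organizations trains a common model while each keeps its own data. In decentralized schemes a silo computes a local update, sends it to some peers, and waits for the updates addressed to it. The digraph of these exchanges, the *overlay*, determines how many rounds are completed per unit of time.

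Marfoq, Xu, Neglia, and Vidal [1] used max-plus linear systems [2] to formulate the choice of the overlay as the *Minimal Cycle Time* problem (MCT). They proved that MCT is NP-hard and that, for metric delays, the ring found by Christofides' algorithm is a $3N$-approximation. They also exhibited instances on which every ring loses a factor $\Omega(N)$. Later work has considered multigraph topologies [3] and overlays whose links share bandwidth in the underlying network [4]. These are different optimization problems, and we know of no published improvement on the factor $3N$.

This paper obtains much smaller factors with overlays of a different shape. We find a path with many silos and small average delay, and force every circuit to traverse it. A circuit can then afford a few very slow links, because their delay is averaged over the whole path. If access links are fast, all other silos can be attached directly to the two ends of the path, which gives a $3$-approximation. If they are slow, the attachments must go through a distribution tree and a collection tree that share no silo. Building these trees is the main difficulty, and it costs a factor $O(\log\log N)$.

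Several of our tools come from elsewhere. The path is obtained from the moat-growing procedure of Goemans and Williamson [5]. The idea of comparing the resulting tree with the best path is due to Chaudhuri, Godfrey, Rao, and Talwar [6]; we prove the variant we need. The closest published work to our tree construction is that of Könemann, Levin, and Sinha [7], who use clustering to approximate the minimum diameter of a degree-bounded spanning tree in a metric within $O(\sqrt{\log N})$. Greedy packing of small trees appears in work on multicast [8], and picking items in turns is a standard device in fair division. We use the algorithms of Garg [9] and of Singh and Lau [10] as subroutines.

## 2 Problem Formulation

We adopt the model of [1]. Graph terminology is collected in Appendix A.

### 2.1 Connectivity graph and overlay

The *connectivity graph* $\mathcal G_c=(V,\mathcal E_c)$, with $|V|=N\ge2$, lists the pairs of silos that can communicate. An *overlay* $\mathcal G_o$ is a strongly connected spanning subdigraph. Write $\mathrm{out}(i)$ and $\mathrm{in}(i)$ for the degrees in $\mathcal G_o$. For a model of size $M$ and access link capacities $C_{\rm UP},C_{\rm DN}$, put
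$$u_i=M/C_{\rm UP}(i),\qquad w_i=M/C_{\rm DN}(i),\qquad c_i=u_i+w_i .$$
The delay of an overlay arc is
$$d_o(i,j)=sT_c(i)+l(i,j)+\max\{u_i\,\mathrm{out}(i),\ w_j\,\mathrm{in}(j),\ M/A(i',j')\}.\tag{1}$$
Here $sT_c(i)$ is the local computation time, $l(i,j)$ the latency, and $A(i',j')$ the bandwidth available in the core network. All terms are nonnegative rationals. Let $d(i,j)=sT_c(i)+l(i,j)+M/A(i',j')$ for $i\neq j$. Then
$$\max\{d(i,j),\,u_i\,\mathrm{out}(i),\,w_j\,\mathrm{in}(j)\}\le d_o(i,j)\le d(i,j)+u_i\,\mathrm{out}(i)+w_j\,\mathrm{in}(j).\tag{2}$$

The network is *edge-capacitated* if $d_o=d$ for every overlay. The general case is called *node-capacitated*. As in [1], $\mathcal G_c$ is *Euclidean* if it is complete and $d$ is symmetric and satisfies the triangle inequality. No embedding in a Euclidean space is assumed.

### 2.2 Cycle time

The asymptotic time per round is the *cycle time* [1, 2]
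$$\tau(\mathcal G_o)=\max_\gamma \frac{d_o(\gamma)}{|\gamma|},\tag{3}$$
where $\gamma$ ranges over the elementary circuits of $\mathcal G_o$ and $|\gamma|$ counts arcs. The model of [1] also has a loop of delay $sT_c(i)$ at each silo. Loops replace (3) by its maximum with a number independent of the overlay. This preserves every approximation guarantee, so we omit them.

### 2.3 Optimization problem

> **Minimal Cycle Time (MCT)**
>
> **Input:** a strongly connected $\mathcal G_c$ and the parameters in (1).
>
> **Output:** an overlay of minimum cycle time.

We denote the minimum by $\tau^*$.

## 3 Theoretical Results and Algorithms

Table 1 compares our guarantees with those of [1]. All our algorithms are deterministic and run in polynomial time. Their details are in Appendix B, and the proofs are in Appendix C.

**Table 1.** Approximation factors for MCT.

| Network | Conditions | Factor in [1] | This paper |
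|---|---|---|---|
| Edge-capacitated | Euclidean $\mathcal G_c$ | $3N$ | $3$ (Prop. 3.1) |
| Node-capacitated | Euclidean $\mathcal G_c$ | $3N$ | $O(\log\log N)$ (Prop. 3.3) |
| Node-capacitated | Undirected $\mathcal G_o$ | $6$, under further conditions | $3$ (Prop. 3.5) |

### 3.1 Edge-capacitated networks

Our first main result removes the dependence on $N$ from [1, Prop. 3.3].

**Proposition 3.1.** *MCT has a $3$-approximation algorithm when $\mathcal G_c$ is edge-capacitated and Euclidean.*

Let $a,b$ be two silos at maximum distance. Moat growing (Algorithm 1) yields a tree $F$ that contains both and has total delay at most $\tau^*$ times its number of vertices. We shortcut $F$ to a directed path from $a$ to $b$, and add the arcs $(b,x)$ and $(x,a)$ for every other silo $x$. Each elementary circuit then contains all vertices of $F$ and has at most three times its delay.

The factor cannot be brought arbitrarily close to $1$, and the metric assumption cannot be dropped.

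**Proposition 3.2.** *Assume P $\ne$ NP and consider edge-capacitated networks.*

1. *For some $\varepsilon>0$, MCT has no polynomial-time $(1+\varepsilon)$-approximation on Euclidean graphs.*
2. *MCT has no polynomial-time constant-factor approximation on general connectivity graphs with symmetric delays.*

### 3.2 Node-capacitated networks

The overlay above may overload the uplink of $b$ and the downlink of $a$. Our second main result, which improves [1, Prop. 3.6], accounts for this congestion.

**Proposition 3.3.** *Algorithm 3 is an $O(\log\log N)$-approximation algorithm for MCT when $\mathcal G_c$ is node-capacitated and Euclidean. The capacities may be arbitrary.*

The proof rests on two facts. First, if a set of silos contains a large shallow tree, greedy hierarchical clustering finds a fast distribution tree inside that set (Lemma C.4). Second, if the distribution and collection trees take high-capacity silos in turns, then each of them either obtains enough capacity or still has a large shallow piece of the optimal overlay available (Lemma C.6).

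The constant in Proposition 3.3 is very large. A simpler construction has an explicit guarantee.

**Proposition 3.4.** *When $\mathcal G_c$ is node-capacitated and Euclidean, one can compute an overlay with in-degrees and out-degrees at most $2$ and cycle time at most $10(1+\log_2N)\tau^*$.*

Both proofs use only (2), so they apply with any metric $d$ that satisfies (2). In particular, they cover the case where the delays (1) with all degrees equal to one form a metric, which is the case used in the proof of [1, Prop. 3.6].

For undirected overlays, [1, Prop. 3.5] gives a $6$-approximation when $\mathcal G_c$ is Euclidean and $C_{\rm UP}(i)\le\min\{C_{\rm DN}(j)/N,A(i',j')\}$ for all $(i,j)$. Neither condition is needed.

**Proposition 3.5.** *When the overlay must be undirected, MCT has a $3$-approximation algorithm on every network that admits an undirected overlay.*

## 4 Conclusions

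For metric delays, the linear loss of ring topologies can be avoided by routing every circuit through one long, fast path. We have not determined the best possible constant for edge-capacitated networks, nor whether a constant factor is achievable for directed overlays in node-capacitated networks. Our guarantees concern throughput only. The number of rounds that training requires on these overlays remains to be studied.

## A Graph Theory

Paths and circuits are elementary. For a tree $F$, $|F|$ is its number of vertices and $d(F)$ its total edge weight. Metrics may vanish on distinct points. An *arborescence* is a rooted tree directed away from its root, and an *in-arborescence* is one directed towards its root. Given arc lengths, the *depth* of a vertex is the length of its tree path to the root, and the *radius* is the largest depth.

We use four published results.

- **$k$-MST [9].** Given nonnegative edge weights and $k$, one can find in polynomial time a tree on $k$ vertices of weight at most twice the minimum.
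- **Degree-bounded trees [10], extending [11].** If a graph has a spanning tree in which each vertex $v$ has degree at most $b_v$, one can find in polynomial time a spanning tree with degrees at most $b_v+1$.
- **TSP [12, 13].** Unless P = NP, the traveling salesman problem with distances in $\{1,2\}$ has no polynomial-time $(1+\varepsilon_0)$-approximation, for some $\varepsilon_0>0$.
- **Longest path [14].** Unless P = NP, the longest path of an undirected graph has no polynomial-time constant-factor approximation.

## B Approximation Algorithms for MCT

### B.1 Moat growing

**Algorithm 1** (parameter $\lambda\ge0$). Each vertex $v$ starts with load $y(v)=0$ and forms a cluster with budget $\beta(\{v\})=\lambda/2$. A cluster is *active* if its budget is positive. Repeatedly apply the first applicable rule.

1. If one cluster remains, succeed and return the spanning tree formed by the selected edges.
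2. If $y(x)+y(x')=d(x,x')$ for some $x,x'$ in different clusters, select the edge $\{x,x'\}$, merge the two clusters, and add their budgets.
3. If no cluster is active, fail.
4. Let time advance. In each active cluster, the budget decreases and all loads increase at unit rate. Stop when a budget reaches zero or rule 2 applies.

There are $O(N)$ events, since at most $2N-1$ clusters are formed. Each event at most doubles the common denominator of the numbers involved, so the running time is polynomial.

### B.2 Fans

For node-capacitated networks we use the metric
$$\hat d(i,j)=d(i,j)+c_i+c_j\quad(i\ne j),\qquad \hat d(i,i)=0 .$$

A *fan* is an arborescence in which each vertex $v$ has a positive integer number $p(v)$ of *ports*, no smaller than its number of children. Each child occupies one port, and the other ports are *free*. The *delay* of the fan is the maximum of
$$\hat d(P)+\sum_{v\in P}u_vp(v)$$
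over the paths $P$ that start at its root. To *plug* a fan into a free port of a disjoint fan, make its root a child of the vertex that owns the port.

Put $g_i=4^{4^i}$, so that $g_0=4$ and $g_i=g_{i-1}^4$.

**Algorithm 2** (input $Y\subseteq V$, a level $\ell\ge0$ with $g_\ell\le N$, and $r>0$). Put $\delta=r/\log_2g_\ell$ and $\rho_i=8\delta\log_2g_i$. Call $v\in Y$ an *$i$-hub* if $u_vg_i\le8\delta$. For $i=0,\dots,\ell$, build a family $\mathcal F_i$ of disjoint fans, each with $g_i$ free ports.

1. Put every $i$-hub in $\mathcal F_i$ as a one-vertex fan with $g_i$ ports.
2. If $i\ge1$, form a *pool* from $\mathcal F_{i-1}$ by removing the $i$-hubs, which are one-vertex members of $\mathcal F_{i-1}$. Put $q=g_{i-1}$. While some $\hat d$-ball of radius $\rho_i$ centered in $Y$ meets at least $1+q+q^2+q^3$ fans of the pool, remove that many of them from the pool. Plug them together as a complete $q$-ary tree with four layers, and put the result in $\mathcal F_i$.

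Return a member of $\mathcal F_\ell$, or fail if there is none.

### B.3 The overlay for node-capacitated networks

The construction has two *sides*. The out-side uses the definitions above. The in-side uses their mirror images, with arcs reversed and $w$ in place of $u$.

Given a parameter $R$, the *capacity* of $v$ for the out-side is $\mathrm{cap}(v)=\min\{N,\lfloor R/u_v\rfloor\}$, read as $N$ if $u_v=0$. In a *draft of size $q$*, the sides alternate until each has picked $q$ vertices. At its turn a side picks the unused vertex of largest capacity for that side, with ties broken by a fixed order. The picks of a side over all drafts are denoted $v_1,v_2,\dots$. Each is regarded as a one-vertex fan with $\mathrm{cap}(v_j)$ ports, so its delay is at most $R$. A vertex becomes *used* when it is picked, put in the set $B$ below, or included in a fan accepted in step 3.

**Algorithm 3.** Let $\hat D=\max_{i,j}\hat d(i,j)$. Perform the following run for every $K\in\{4,\dots,N\}$, every $R=2^j\hat D$ with $1\le2^j\le40N$, and both choices of the side that picks first in all drafts. Discard a run if one of its steps is impossible. Return the best among the resulting overlays and an arbitrary ring.

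1. Compute a $2$-approximate minimum tree $F$ on $K$ vertices for $\hat d$.
2. Put $k_0=\lfloor K/4\rfloor$ and hold a draft of size $k_0$. Choose a set $B$ of $2k_0$ unused vertices of $F$. Shortcut a traversal of $F$ to a directed path on $B$, from $a$ to $b$, of $\hat d$-length at most $2\hat d(F)$.
3. For $t=0,1,\dots$, as long as $k_tg_0^{16}\le N/2$, perform *stage $t$*. Let $\ell_t$ be the largest $\ell$ with $k_tg_\ell^{16}\le N/2$. Put $k=k_t$, $g=g_{\ell_t}$, and $k_{t+1}=kg/2$. Hold a draft of size $kg$. Then form a family $\mathcal W_t$ of $k$ fans for each side:
   - If $\sum_{j\le k}\mathrm{cap}(v_j)\ge kg$, take $v_1,\dots,v_k$.
   - Otherwise, repeat the following $k$ times. Run Algorithm 2 at level $\ell_t$ on the unused vertices for $r=R/N,2R/N,\dots,R$, and accept the first fan returned.
4. For each side, start with the fan $v_1$. For each stage $t$ in order, plug the members of $\mathcal W_t$ that are not yet present into distinct free ports of the fan built before that stage. Call the results $O$ (out-side) and $I$ (in-side).
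5. Let $U=V\setminus(B\cup O\cup I)$ and $C=2\cdot4^{16}$. Take the path on $B$, the arcs of $O$ and $I$, an arc from $b$ to the root of $O$, and an arc from the root of $I$ to $a$. Give each vertex of $U\cup I$ an arc from $O$, with each $v\in O$ supplying at most $Cp(v)$ of these arcs. Give each vertex of $U\cup O$ an arc into $I$, with each $v\in I$ receiving at most $Cp(v)$ of these arcs. Identify repeated arcs.

## C Proofs

### C.1 Proof of Proposition 3.1

We first show that Algorithm 1 succeeds for every $\lambda\ge\tau^*$, and then that its tree contains the subtree we need.

**Lemma C.1.** *If Algorithm 1 fails, then $\tau^*>\lambda$.*

*Proof.* For each cluster $S$ ever formed, let $y_S$ be the length of time for which $S$ was a current, active cluster. While two vertices $x,x'$ lie in different clusters, the sum of $y_S$ over the clusters containing exactly one of them equals $y(x)+y(x')$. After they merge, this sum no longer changes. It is therefore at most $d(x,x')$, and the inequality is strict if $x,x'$ lie in different final clusters.

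Budgets are nonnegative, so $\sum_{S'\subseteq S}y_{S'}\le\lambda|S|/2$ for every cluster $S$. At failure all budgets are spent, so $\sum_Sy_S=\lambda N/2$.

Every overlay has an arc between different final clusters, and this arc lies on a circuit $\gamma$. The maximal clusters disjoint from $\gamma$ are pairwise disjoint, so the clusters disjoint from $\gamma$ have total $y_S$ at most $\lambda(N-|\gamma|)/2$. The clusters meeting $\gamma$ thus have total at least $\lambda|\gamma|/2$. None of them contains $\gamma$, so at least two arcs of $\gamma$ cross the boundary of each. Summing over the arcs of $\gamma$ gives $d(\gamma)>\lambda|\gamma|$. ∎

**Lemma C.2.** *If Algorithm 1 succeeds, any two vertices lie in a subtree $F$ of the returned tree with $d(F)\le\lambda|F|$.*

*Proof.* Let $m(S)$ be the largest load in $S$. No load exceeds the current time. If $S$ is active, $m(S)$ equals the current time; this follows by induction, because a merged cluster is active only if one of its parts was.

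We prove the following invariant. For every current cluster $S$ and every nonempty list $x_1,\dots,x_k$ of its vertices, with repetitions allowed, the tree selected on $S$ has a subtree $F$ containing the list such that
$$\lambda|F|-d(F)\ \ge\ 2\beta(S)+\sum_{i=1}^ky(x_i)-(k-2)\,m(S).\tag{4}$$
The case $k=2$ gives the lemma.

Initially both sides equal $\lambda$. If $S$ is active during a period of length $\eta$, the right side changes by $-2\eta+k\eta-(k-2)\eta=0$.

Now suppose $S_1,S_2$ merge along $\{z_1,z_2\}$, where $z_j\in S_j$. Put $m=\max\{m(S_1),m(S_2)\}$. Let $k_j$ entries of the list lie in $S_j$, and assume $k_1\ge1$.

If $k_2=0$ and $m(S_2)<m$, then $S_2$ is inactive. Hence $\beta(S_2)=0$ and $m(S_1)=m$, and the subtree provided for $S_1$ satisfies (4).

In all other cases, $(k_j-1)m(S_j)\le(k_j-1)m$ for both $j$. Apply the invariant in each $S_j$ to its part of the list with $z_j$ appended, and join the two subtrees by $\{z_1,z_2\}$. The cost of this edge is $y(z_1)+y(z_2)$, which cancels the two appended loads. The resulting tree satisfies
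$$\lambda|F|-d(F)\ge2\beta(S_1)+2\beta(S_2)+\sum_iy(x_i)-\sum_{j=1,2}(k_j-1)m(S_j),$$
which implies (4). ∎

**Lemma C.3.** *In an edge-capacitated Euclidean instance, given $a,b\in V$, one can compute in polynomial time a tree $F$ containing $a$ and $b$ with $d(F)\le\tau^*|F|$.*

*Proof.* Scale $d$ to be integral, and let $D$ be its maximum. Then $\tau^*\in[0,D]$ is a fraction with denominator at most $N$. Starting from $[0,D]$, bisect an interval $[\lambda_1,\lambda_2]$. The midpoint replaces $\lambda_1$ if Algorithm 1 fails there, and replaces $\lambda_2$ otherwise. By Lemma C.1, at all times $\lambda_1\le\tau^*$ and the algorithm succeeds at $\lambda_2$.

Stop when $\lambda_2-\lambda_1<N^{-2}$. The interval now contains at most one fraction with denominator at most $N$. Let $\lambda$ be this fraction if it exists and the algorithm succeeds there, and let $\lambda=\lambda_2$ otherwise. If $\tau^*\le\lambda_2$ then $\lambda=\tau^*$, and if not then $\lambda<\tau^*$.

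In the tree returned for $\lambda$, find a subtree that contains $a,b$ and maximizes $\lambda|F|-d(F)$. To do so, keep the $a$–$b$ path and, working inwards from the leaves, discard each hanging branch whose net contribution is negative. The maximum is nonnegative by Lemma C.2. ∎

**Proposition 3.1.** *MCT has a $3$-approximation algorithm when $\mathcal G_c$ is edge-capacitated and Euclidean.*

*Proof.* Choose distinct $a,b$ at maximum distance $D$, and take $F$ from Lemma C.3. The $a$–$b$ path of $F$ has length at least $D$, so $D\le d(F)$. There is a walk from $a$ to $b$ that uses the edges of this path once and the other edges of $F$ twice. Shortcut it to a directed $a$–$b$ path $P$ through all vertices of $F$. Then
$$d(P)\le2d(F)-D.\tag{5}$$
If $F$ spans $V$, add the arc $(b,a)$. Otherwise add $(b,x)$ and $(x,a)$ for each $x\notin F$. The result is strongly connected, and each circuit consists of $P$ and at most two further arcs. Each circuit therefore has at least $|F|$ arcs, and delay at most
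$$2d(F)+D\le3d(F)\le3\tau^*|F|.\qquad∎$$

### C.2 Proof of Proposition 3.2

**Proposition 3.2.** *Unless P = NP, edge-capacitated MCT has (1) no polynomial-time $(1+\varepsilon)$-approximation on Euclidean graphs, for some $\varepsilon>0$, and (2) no polynomial-time constant-factor approximation for general symmetric delays.*

*Proof.* In both reductions the delays are latencies, and all other terms of (1) vanish.

(1) Take $n\ge3$ points with distances in $\{1,2\}$, and add a vertex $z$ at distance $n+1$ from all of them. This is a metric. If $P^*$ is the length of a shortest Hamiltonian path on the original points, closing that path through $z$ shows that $\tau^*\le2+P^*/(n+1)$.

Given an overlay with cycle time at most $(1+\varepsilon)\tau^*$, take a circuit through $z$. Its mean is at least $2$. Delete $z$ and append the missing points to the resulting path, each at cost at most $2$. Closing the extended path through $z$ gives a circuit whose mean is no larger than before. We obtain a Hamiltonian path of length at most $P^*+\varepsilon(2n+2+P^*)$.

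An optimal tour has length at least $\max\{n,P^*+1\}$. Joining the ends of our path thus gives a tour within a factor $1+4\varepsilon+1/n$ of optimal. For $\varepsilon=\varepsilon_0/5$ and large $n$, this contradicts the hardness of TSP.

(2) Take a connected undirected graph $G$ and give its edges delay $0$ in both directions. Add a vertex $z$, joined in both directions to every vertex with delay $1$. A circuit through $z$ and $q$ other vertices has mean $2/(q+1)$.

Let a longest path of $G$ have $q^*$ vertices. Extend it to a spanning tree, use the tree edges in both directions, and add an arc from $z$ to the first vertex of the path and an arc from its last vertex to $z$. There is exactly one circuit through $z$, so $\tau^*\le2/(q^*+1)$. In an $\alpha$-approximate overlay, any circuit through $z$ therefore yields a path of $G$ with at least $(q^*+1)/\alpha-1$ vertices. For constant $\alpha$ this contradicts the hardness of longest path. ∎

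### C.3 Proof of Proposition 3.3

We analyze Algorithm 2, extract shallow arborescences from an optimal overlay, and then show that one run of Algorithm 3 is good.

Call an arborescence with arc lengths $e$ *admissible* if, for every arc $(x,x')$,
$$e(x,x')\ge\hat d(x,x')\qquad\text{and}\qquad e(x,x')\ge u_x\cdot(\text{number of children of }x).$$
Subarborescences of an admissible arborescence are admissible.

**Lemma C.4.** *A fan returned by Algorithm 2 has $g_\ell$ free ports, fewer than $g_\ell$ vertices, and delay at most $96(\ell+1)r$. The algorithm does not fail if $Y$ contains an admissible arborescence of radius at most $r$ with more than $g_\ell^4$ vertices.*

*Proof.* We first show by induction that each member of $\mathcal F_i$ has $g_i$ free ports, at most $g_i-1$ vertices, $\hat d$-diameter at most $4\rho_i$, and delay at most $(12i+1)\rho_i$. Hubs satisfy these bounds because $8\delta\le\rho_0$. For a composite fan, put $q=g_{i-1}$ and note that $\rho_i=4\rho_{i-1}$. The fan has $q^4=g_i$ free ports and at most $(1+q+q^2+q^3)(q-1)=g_i-1$ vertices. Its diameter is at most $2\rho_i+8\rho_{i-1}=4\rho_i$. A path from its root meets at most four constituent fans, so its delay is at most
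$$4(12i-11)\rho_{i-1}+3\cdot4\rho_i=(12i+1)\rho_i .$$
Since $\rho_\ell=8r$, the first assertion follows.

For an admissible arborescence $Q$ in $Y$, define
$$\omega(x)=2^{-\mathrm{depth}(x)/\delta},\qquad Z(Q)=\sum_{x\in Q}\omega(x).$$

*Claim. If $Q$ avoids all fans of $\mathcal F_i$, then $Z(Q)\le g_i^3$.*

The claim gives the second assertion. Indeed, if $\mathcal F_\ell$ is empty and $Q$ has radius at most $r$, then $|Q|/g_\ell\le Z(Q)\le g_\ell^3$.

To prove the claim, write $g=g_i$ and $Z=Z(Q)$. No vertex $x$ of $Q$ is an $i$-hub, so $\delta/u_x<g/8$. If $x$ has $n$ children, the arcs to them have length at least $nu_x$. The inequality $\xi2^{-\xi}\le1$ for $\xi\ge0$ then gives
$$\sum_{x'\text{ child of }x}2^{-e(x,x')/\delta}\le\frac g8,\qquad\sum_{x'\text{ child of }x}2^{-e(x,x')/(2\delta)}\le\frac g4.\tag{6}$$
For $i=0$, the first inequality yields $Z\le1+Z/2$, so $Z\le2$.

Let $i\ge1$. *Mark* the vertices of $Q$ that lie in a fan of $\mathcal F_{i-1}$, and let $Z'$ be the sum of $\omega$ over them. Since $Q$ avoids $\mathcal F_i$, the marked vertices belong to fans left in the pool. By the stopping rule, every ball of radius $\rho_i$ centered in $Y$ contains fewer than $g$ marked vertices.

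Deleting the marked vertices leaves admissible arborescences that avoid $\mathcal F_{i-1}$. Each is rooted at the root of $Q$ or at a child of a marked vertex. By induction, (6), and $g_{i-1}^3\le g/4$,
$$Z\le Z'+\frac g4\Big(1+\frac g8Z'\Big)\le\frac g4+\frac{g^2}{16}Z'.\tag{7}$$

It remains to bound $Z'$. The marked vertices of depth at most $\rho_i$ lie in one ball and contribute at most $g$. For a deeper marked vertex $z$, let $x'$ be its ancestor nearest the root, possibly $z$ itself, with $\mathrm{depth}(z)-\mathrm{depth}(x')\le\rho_i$. Then $x'$ has a parent $x$. The difference $\mathrm{depth}(z)-\mathrm{depth}(x)$ is at least $\rho_i$ and at least $e(x,x')$, so it is at least their average. Since $2^{-\rho_i/(2\delta)}=g^{-4}$,
$$\omega(z)\le\omega(x)\,g^{-4}\,2^{-e(x,x')/(2\delta)}.$$
Each $x'$ arises from fewer than $g$ vertices $z$, because these lie in the ball of radius $\rho_i$ around $x'$. Summing and applying (6) gives
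$$Z'\le g+g\cdot g^{-4}\cdot\frac g4\,Z=g+\frac{Z}{4g^2}.$$
Together with (7), this yields $Z\le g/4+g^3/16+Z/64$, and hence $Z\le g^3$. ∎

Fix an optimal overlay $\mathcal G^*$, with degrees $\mathrm{out}^*$ and $\mathrm{in}^*$. For its vertices and arcs define
$$c_v^*=u_v\,\mathrm{out}^*(v)+w_v\,\mathrm{in}^*(v),\qquad e(i,j)=d(i,j)+c_i^*+c_j^* .$$
With these lengths, the arborescences of $\mathcal G^*$ are admissible for the out-side, and its in-arborescences are admissible for the in-side. By (2), every circuit $\gamma$ of $\mathcal G^*$ satisfies
$$\hat d(\gamma)\le e(\gamma)=d(\gamma)+2\sum_{v\in\gamma}c_v^*\le5d_o(\gamma)\le5\tau^*|\gamma|.\tag{8}$$
From now on, $K$ is the largest number of vertices of a tree $F$ with $\hat d(F)\le5\tau^*|F|$, and $R^*=5\tau^*K$.

**Lemma C.5.** *We have $\hat D\le R^*$, and $c_v^*\le R^*$ for all $v$. Moreover, there is a function $h:V\to\mathbb R$ such that, for every $z\in V$, $\mathcal G^*$ contains*

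- *an arborescence rooted at $z$ that includes all $x$ with $h(x)\ge h(z)$, and*
- *an in-arborescence rooted at $z$ that includes all $x$ with $h(x)\le h(z)$.*

*Each has $e$-radius at most $R^*$, and in each the root has fewer than $K$ children.*

*Proof.* Give each arc of $\mathcal G^*$ the weight $5\tau^*-e$. By (8), no circuit has negative weight. Let $h(v)$ be the minimum weight of a walk ending at $v$, with the trivial walk allowed. Then $e(i,j)\le5\tau^*+h(i)-h(j)$ on every arc.

Consequently, a path $P$ of $\mathcal G^*$ from $x$ to $x'$ with $h(x)\le h(x')$ has $e$-length at most $5\tau^*$ times its number of arcs. Since $\hat d\le e$, it has at most $K$ vertices, and so $e(P)\le R^*$. Any two distinct vertices $x,x'$ are joined by such a path in at least one direction. Its $e$-length bounds both $\hat d(x,x')$ and $c_x^*+c_{x'}^*$, which proves the first statement.

Take a spanning arborescence of $\mathcal G^*$ rooted at $z$, and keep its paths from $z$ to the vertices $x$ with $h(x)\ge h(z)$. Their union has radius at most $R^*$. For each child of $z$ in this union, choose one of these paths through it. The chosen paths meet only at $z$, so they form a tree $F$ with $\hat d(F)\le5\tau^*(|F|-1)$. Hence $z$ has at most $|F|-1<K$ children. The in-arborescence is obtained symmetrically. ∎

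By (2), every ring has cycle time at most $\hat D\le5K\tau^*$. The ring is thus a $15$-approximation if $K\le3$ or $\hat D=0$, and we assume that neither holds. We also have $\hat D\le R^*\le5N\hat D$, because $\tau^*\le\hat D$. Algorithm 3 therefore tries this $K$ together with some
$$R\in[4R^*,8R^*].$$
Fix these values. Let $T$ be the number of stages, and let $L$ be one plus the largest $\ell$ with $g_\ell\le N$. Note that $L=O(\log\log N)$.

**Lemma C.6.** *For at least one order of the sides, steps 1–4 can be completed. The fans $O$ and $I$ then have delay $O(LR)$, and each has more than $N/C$ free ports.*

*Proof.* **The first picks.** The tree of step 1 satisfies $\sum_{v\in F}c_v\le\hat d(F)\le2R^*\le R/2$. At least two of its vertices therefore have $c_v\le R/(2(K-1))\le R/K$. Hence $\mathrm{cap}(v_1)\ge K$ for both sides. By Lemma C.5, the capacity of any vertex is at least its degree in $\mathcal G^*$ in the corresponding direction. Step 2 is possible because $4k_0\le K$.

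Let $H$ be the very first vertex picked. We claim that the order of the sides can be chosen so that the following holds for each side.

> $(*)$ There is an admissible arborescence $Q$ for that side, with at least $N/2$ vertices and radius at most $R$, in which every vertex $v$ has at most $\mathrm{cap}(v)$ children and $H$ has at most $\mathrm{cap}(v_1)$ children.

If a side's first pick has maximum capacity for that side, $(*)$ follows from Lemma C.5 with $z$ chosen at the appropriate extreme of $h$, so that $Q$ is spanning. This settles the case in which the sides prefer different vertices.

Otherwise both prefer the same vertex $H$. If at least half of the vertices satisfy $h(x)\ge h(H)$, let the in-side pick first, and give the out-side the arborescence of Lemma C.5 rooted at $H$. In it, $H$ has fewer than $K\le\mathrm{cap}(v_1)$ children. In the remaining case, exchange the two sides. This proves the claim.

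Fix a side and its arborescence $Q$. List the vertices of $Q$ by nondecreasing depth, with parents before children. Let $\theta(j)$ be the depth of the $j$th vertex.

**One stage.** Consider stage $t$, with $k=k_t$ and $g=g_{\ell_t}$. It uses $2kg$ vertices in the draft and at most $2kg$ vertices in accepted fans. The sequence $k_t$ at least doubles at each stage. Thus, at any moment up to the end of stage $t$, the number of used vertices is at most
$$4k_0+8(k_1+\dots+k_{t+1})\le16k_{t+1}=8kg<N.\tag{9}$$
In particular, the draft is possible.

Suppose that $\sum_{j\le k}\mathrm{cap}(v_j)<kg$, so that the side calls Algorithm 2. Let $a_1\ge a_2\ge\cdots$ be its capacities on $V\setminus\{H\}$. Just before $v_j$ was picked, at most $2(j-1)$ vertices other than $H$ had been picked. At most $2(j-1)$ further vertices had been used, because a draft of size $q$ is followed by the use of at most $2q$ vertices before the next draft. Hence $\mathrm{cap}(v_j)\ge a_{4j-3}$, and so
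$$a_1+\dots+a_{4k}<4kg .$$
It follows that any set of at most $12kg$ vertices other than $H$ has total capacity less than $12kg^2$.

Consider a moment at which the side needs a fan. Let $X$ consist of the used vertices and the first $k$ vertices of $Q$. By (9), $|X|\le9kg$. The first $kg^8\le N/2$ vertices of $Q$ form a subarborescence; delete $X$ from it. Every remaining component is rooted at a child of a vertex of $X$. By $(*)$, the number of components is at most
$$12kg^2+\mathrm{cap}(v_1)\le13kg^2 .$$
As $g\ge4$, the number of remaining vertices is at least $kg^8-9kg>13kg^6$. Some component therefore has more than $g^4$ vertices. It is admissible, all its vertices are unused, and its radius is at most
$$r_t:=\theta(kg^8)-\theta(k)\le R .$$
By Lemma C.4, a fan is returned for some trial value $r\le r_t+R/N$.

In both cases of step 3, the family $\mathcal W_t$ exists and has at least $kg=2k_{t+1}$ free ports in total. Each of its members has delay at most
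$$R+96L\,(r_t+R/N).\tag{10}$$

**Summing over stages.** At a stage with parameter $g$, we have $g^{16}\le N/(2k_t)<g^{64}$. The stage divides $N/(2k_t)$ by $g/2\ge\sqrt g$. Each level is therefore used in at most $96$ stages, and $T\le96L$. Also $T\le N$.

The number $r_t$ is the sum of the nonnegative increments $\theta(j)-\theta(j-1)$ over $k_t<j\le k_tg^8$. Every such $j$ satisfies $g^8\le N/(2j)<g^{64}$. Since $g=4^{4^{\ell_t}}$, a given $j$ is compatible with at most two levels, and hence with at most $192$ stages. Consequently,
$$\sum_tr_t\le192R.\tag{11}$$

**Assembly.** In step 4, the fan has at least $k_t$ free ports before stage $t$ is processed. This holds for $t=0$ because $\mathrm{cap}(v_1)\ge K$. If it holds for $t$, the members of $\mathcal W_t$ can be plugged in. The constituent fans then had at least $2k_{t+1}$ free ports before any plugging, and at most $k_0+\dots+k_t\le k_{t+1}$ pluggings have occurred. So it holds for $t+1$. By the stopping rule, $k_T>N/C$.

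A path from the root meets $v_1$ and at most one fan added in each stage. Each connecting arc has $\hat d$-length at most $R$. By (10) and (11), the delay of the assembled fan is at most
$$R+2TR+96L\cdot193R=O(LR).\qquad∎$$

**Proposition 3.3.** *Algorithm 3 is an $O(\log\log N)$-approximation algorithm for MCT when $\mathcal G_c$ is node-capacitated and Euclidean.*

*Proof.* There are $O(N\log N)$ runs, each of polynomial length, and cycle times are computable in polynomial time. Consider the run given by Lemma C.6. Each of $O$ and $I$ has more than $N/C$ ports, so step 5 is possible. Every vertex outside $B$ is reachable from $b$ and can reach $a$, so the result is strongly connected.

Vertices of $B\cup U$ have in-degree and out-degree $1$. A vertex $v\in O$ has in-degree $1$ and out-degree at most $(C+2)p(v)$. The mirror statement holds in $I$.

Every circuit $\gamma$ consists of the path on $B$, a path from the root of $O$, a path to the root of $I$, and at most four other arcs. The path on $B$ and each of these arcs have $\hat d$-length at most $R$. By (2),
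$$\begin{aligned}d_o(\gamma)&\le\hat d(\gamma)+(C+2)\Big(\sum_{v\in\gamma\cap O}u_vp(v)+\sum_{v\in\gamma\cap I}w_vp(v)\Big)\\&\le5R+(C+2)\big(\mathrm{delay}(O)+\mathrm{delay}(I)\big)=O(LR).\end{aligned}$$
Finally, $|\gamma|\ge|B|\ge K/4$ and $R\le40K\tau^*$. Hence $d_o(\gamma)/|\gamma|=O(L\tau^*)$. ∎

### C.4 Proof of Proposition 3.4

**Proposition 3.4.** *In a node-capacitated Euclidean network, one can compute an overlay with in-degrees and out-degrees at most $2$ and cycle time at most $10(1+\log_2N)\tau^*$.*

*Proof.* By (8), the edge-capacitated instance with metric $\hat d$ has optimum at most $5\tau^*$. Apply Lemma C.3 and (5) to this instance. We obtain a tree $F$ with $\hat D\le\hat d(F)\le5\tau^*|F|$, and an $a$–$b$ path $P$ through its vertices with $\hat d(P)\le2\hat d(F)-\hat D$.

Define a *diamond* on a nonempty set $X$ recursively. A single vertex is both source and sink. If $|X|=2$, use one arc. Otherwise choose a source and a sink, split the other vertices into two halves as evenly as possible, and connect diamonds on the nonempty halves in parallel between the source and the sink. Each half has at most $(|X|-1)/2$ vertices. By induction, every path in the diamond has at most $2\log_2(|X|+1)$ vertices.

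Build a diamond on the vertices outside $F$. Join $b$ to its source and its sink to $a$. If there are no such vertices, add $(b,a)$ instead. The result is strongly connected and its in-degrees and out-degrees are at most $2$, so (2) gives $d_o(\gamma)\le\hat d(\gamma)$ for every circuit. Each circuit consists of $P$ and at most $2\log_2N+1$ other arcs. Therefore
$$d_o(\gamma)\le2\hat d(F)+2\hat D\log_2N\le10(1+\log_2N)\,\tau^*|F|,$$
and $|\gamma|\ge|F|$. ∎

### C.5 Proof of Proposition 3.5

**Proposition 3.5.** *When the overlay must be undirected, MCT has a $3$-approximation algorithm on every network that admits an undirected overlay.*

*Proof.* Let $d_1(i,j)$ be the value of (1) with both degrees equal to $1$. For a threshold $\lambda$, let $E_\lambda$ be the set of pairs that can communicate in both directions and satisfy $d_1(i,j)+d_1(j,i)\le2\lambda$. Let $b_i(\lambda)$ be the largest integer $k\le N$ with $kc_i\le2\lambda$.

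These data change only at the $O(N^2)$ thresholds $(d_1(i,j)+d_1(j,i))/2$ and $kc_i/2$. At each threshold, run the algorithm of [10] on $(V,E_\lambda)$ with degree bounds $b_i(\lambda)$. Return the tree of smallest cycle time found.

Let $\tau_u^*$ be the optimal undirected cycle time. For an edge $\{i,j\}$ of an optimal overlay, the circuit $(i,j,i)$ has delay at most $2\tau_u^*$. This delay is at least $d_1(i,j)+d_1(j,i)$ and at least $c_i\deg(i)$. Any spanning tree of that overlay therefore lies in $E_{\tau_u^*}$ and obeys the bounds $b_i=b_i(\tau_u^*)$.

The largest threshold not exceeding $\tau_u^*$ has the same data. There we obtain a tree in $E_{\tau_u^*}$ with $\deg(i)-1\le b_i$ for all $i$. By (1), its arcs satisfy $d_o(i,j)\le d_1(i,j)+u_ib_i+w_jb_j$. Hence
$$d_o(i,j)+d_o(j,i)\le d_1(i,j)+d_1(j,i)+c_ib_i+c_jb_j\le6\tau_u^* .$$
All circuits of a bidirected tree have two arcs, so its cycle time is at most $3\tau_u^*$. ∎
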